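\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{lemma}{LEMMA}[section]
\newtheorem{remark}{REMARK}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\hb}{\hat\beta_n}
\newcommand{\law}{\xrightarrow{d}}
\newcommand{\claw}{\xrightarrow{d\,|\,\U}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A likelihood ratio test for common covariates in the Cox model with a monotone baseline hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Cox model with a time-dependent covariate that takes the same value for all subjects. Such a covariate cancels from the partial likelihood. We show that its coefficient can still be estimated by maximum likelihood, without smoothing, if the baseline hazard is monotone with nonvanishing derivative and the covariate is of diffusion type. The estimator converges at rate $n^{1/3}$, which cannot be improved. Given the covariate path, it is asymptotically normal with an explicit bias. For a $d$-dimensional Brownian covariate, the likelihood ratio statistic for the hypothesis of no effect converges to $\frac52\chi^2_d$, and not to $\chi^2_d$. A stratified version of the statistic converges to a universal multiple of $\chi^2_d$, about $0.650\,\chi^2_d$, for every value of the coefficient, drift and volatility. Its inversion gives confidence regions that need no estimate of a nuisance parameter.
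\end{abstract}

\section{Introduction}

Much of the appeal of the Cox model~\cite{cox} comes from the partial likelihood, which compares the subject who fails with the others at risk at that moment, and so eliminates the baseline hazard. The same comparison eliminates every covariate that all subjects share. Examples are temperature or air pollution in a cohort followed from a common date, and the interest rate in a pool of loans issued together. With individual covariates $z$ and a common covariate $U(t)\in\R^d$, the hazard is
\begin{equation}\label{model}
\lambda(t\mid z,U)=\lambda_0(t)\,\ee^{\beta_0'z+\gamma_0'U(t)}.
\end{equation}
If $\lambda_0$ is unrestricted, then $\gamma_0$ is not identifiable. The usual remedy is a parametric or spline model for the time trend, and the estimate then depends on the degrees of freedom given to that trend, see e.g.~\cite{dmh}.

Monotonicity of $\lambda_0$, a restriction already mentioned by Cox, involves no such choice. Lopuha\"a and Nane~\cite{ln} obtained the pointwise limit distribution of the maximum likelihood estimator of a monotone baseline hazard. Nane~\cite{nane} proved that the likelihood ratio statistic for its value at a point has the parameter-free limit found by Banerjee and Wellner~\cite{bw}. Global errors were studied by Durot and Musta~\cite{dm}. In these papers the regression coefficient comes from the partial likelihood, and monotonicity serves only to estimate $\lambda_0$. We ask whether monotonicity also allows inference on the coefficients that the partial likelihood cannot see.

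We show that it does when $U$ is a continuous It\^o process with nondegenerate volatility. The maximum likelihood estimator of $\gamma_0$ converges at rate $n^{1/3}$, and we find its limit distribution (Theorem~\ref{th:main}). No estimator is faster uniformly over a $C^1$ neighborhood of $\lambda_0$ (Theorem~\ref{th:lower}). If $U$ is a Brownian motion, the likelihood ratio statistic for $H_0:\gamma_0=0$ satisfies
\begin{equation}\label{wilks}
2\log\xi_n(0)\law\tfrac52\,\chi^2_d,
\end{equation}
for both increasing and decreasing baseline hazards (Theorem~\ref{th:wilks}). For $d=1$, the usual chi-square test at level $5\%$ thus has asymptotic level $21.5\%$. The constant comes from Brownian motion with parabolic drift. The variance of the score is governed by the distance between this process and its greatest convex minorant, while the information is governed by the lengths of the faces of the minorant. We compute both, and their ratio is rational. Finally, we remove the bias of the estimator by a stratified likelihood ratio, which gives asymptotically exact confidence regions for any $\gamma_0$, conditionally on the covariate path (Theorem~\ref{th:ci}).

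The standard theory of profile likelihood~\cite{mvdv} and of partly linear models with a monotone component~\cite{huang} requires positive efficient information, which is zero here. That variation of a covariate on fine scales can separate its effect from a smoother confounder is known from Gaussian spatial regression~\cite{paciorek,ds}. Rescaled chi-square limits occur when the number of parameters is proportional to $n$~\cite{scc}, with a factor that depends on the proportion. We know of no earlier limit theory for $\gamma_0$ under a shape constraint.

Section~\ref{sec:def} gives the model and the assumptions. Section~\ref{sec:lik} characterizes the estimators and the score. The limit distributions are derived, after preparatory lemmas, in Section~\ref{sec:limit}. Section~\ref{sec:ci} treats confidence regions and the lower bound.

\section{Definitions and assumptions}\label{sec:def}

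The study period is $[0,\tau]$. The process $U$ is adapted to a filtration $(\mathcal F_t)$, and we write $\U=\mathcal F_\tau$. Given $\U$, the triplets $(X_i,C_i,Z_i)$, $i=1,\ldots,n$, of event time, censoring time and individual covariates are independent and identically distributed. The pair $(C,Z)$ is independent of $\U$. Given $(C,Z,\U)$, the event time has hazard~\eqref{model} on $[0,\tau]$, with a nonrandom function $\lambda_0$. We observe the path of $U$ and the triplets $(T_i,\Delta_i,Z_i)$, where $T=\min(X,C,\tau)$ and $\Delta=1\{T=X\}$. We assume the following.
\begin{description}
\item[(A1)] The vector $Z$ is bounded and has a nonsingular covariance matrix (or is absent). The function $t\mapsto P(C\ge t)$ is positive and Lipschitz on $[0,\tau]$.
\item[(A2)] The function $\lambda_0$ is positive and continuously differentiable on $[0,\tau]$, and $\lambda_0'$ does not vanish. The sign of $\lambda_0'$ is known.
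\item[(A3)] We have $\mathrm dU=b\dd t+\sigma\dd B$, where $B$ is a $d$-dimensional $(\mathcal F_t)$-Brownian motion, $b$ and $\sigma$ are adapted and continuous, and $\Sigma=\sigma\sigma'$ is positive definite.
\end{description}
Roughness of $U$ is what identifies $\gamma_0$. If $\lambda_1\ee^{\gamma_1'U}=\lambda_0\ee^{\gamma_0'U}$ with $\lambda_1$ monotone, then $(\gamma_1-\gamma_0)'U$ has bounded variation, so $\gamma_1=\gamma_0$ by (A3). For a continuously differentiable $U$, every $\gamma_1$ near $\gamma_0$ would be possible.

Given $\U$, the data follow an ordinary Cox model with baseline hazard $\lambda_0\ee^{\gamma_0'U}$. Hence the maximum partial likelihood estimator $\hb$, which does not involve $U$, satisfies $\hb-\beta_0=O_p(n^{-1/2})$, see~\cite{ag}. Define
\[
N(t)=\sum_{i=1}^n\Delta_i1\{T_i\le t\},\qquad
\Phi_n(\beta,t)=\frac1n\sum_{i=1}^n1\{T_i\ge t\}\ee^{\beta'Z_i},
\]
and $\Phi(t)=\E[\Phi_n(\beta_0,t)\mid\U]$. The process $\Phi$ is adapted, positive and Lipschitz. With $\theta=\log\lambda_0$, let
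\[
a(t)=\lambda_0(t)\ee^{\gamma_0'U(t)}\Phi(t),\qquad c(t)=\{a(t)/\theta'(t)\}^{1/3},
\]
so that $c$ has the sign of $\lambda_0'$, and put
\begin{equation}\label{def:V}
V=\int_0^\tau c^2\,\Sigma\dd t,\qquad
\Gamma=\int_0^\tau c\dd U+\frac16\int_0^\tau c\,\Sigma\gamma_0\dd t.
\end{equation}
Let $\W$ be standard two-sided Brownian motion and let $\X$ be the location of the minimum of $\W(x)+x^2/2$. Thus $2^{-2/3}\X$ has Chernoff's distribution. With $\kappa_j=\E\X^j$, define
\begin{equation}\label{def:I}
I=\frac{4\kappa_4}{21}\,V,\qquad \varrho=\frac52-\frac{21\kappa_2^2}{4\kappa_4}.
\end{equation}
The moments computed in~\cite{gw} give $\varrho\approx0.650$. We write $Y_n\claw Y$ if $\E[f(Y_n)\mid\U]\to\E[f(Y)\mid\U]$ in probability for every bounded Lipschitz function $f$.

\section{The likelihood ratio method and the characterization of the estimators}\label{sec:lik}

As in~\cite{ln,nane}, we replace $\beta$ by $\hb$. Up to terms free of $(\gamma,\lambda)$, the loglikelihood is then
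\[
L(\gamma,\lambda)=\int_0^\tau(\log\lambda+\gamma'U)\dd N-\int_0^\tau\lambda\dd W_\gamma,\qquad
W_\gamma(t)=n\int_0^t\ee^{\gamma'U(u)}\Phi_n(\hb,u)\dd u.
\]
Let $L_n(\gamma)$ be its supremum over all $\lambda\ge0$ that are monotone in the given direction, and let $\hat\gamma_n$ maximize $L_n$. The likelihood ratio statistic for the value $\gamma$ is
\[
2\log\xi_n(\gamma)=2\sup L_n-2L_n(\gamma).
\]
We may suppose that some subject is at risk at $\tau$ and that no event occurs at $\tau$, since this has probability tending to one.

\subsection{Nondecreasing baseline hazard}

Consider the greatest convex minorant (GCM) of the diagram $(W_\gamma(t),N(t-))$, $0\le t\le\tau$. Its linear pieces divide $[0,\tau)$ into intervals $[u,v)$, which we call faces. Let $\hat\lambda_\gamma(t)$ be the slope on the face containing $t$, and let
\begin{equation}\label{def:E}
E_\gamma(t)=N(t)-\int_0^t\hat\lambda_\gamma\dd W_\gamma.
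\end{equation}
Since $E_\gamma$ has bounded variation and $U$ is continuous, $\int E_\gamma\dd U$ exists as a Riemann--Stieltjes integral.

\begin{lemma}\label{lem:char}
The function $\hat\lambda_\gamma$ maximizes $L(\gamma,\cdot)$ over nondecreasing functions. Moreover, $L_n$ is concave and differentiable, with
\begin{equation}\label{score}
\nabla L_n(\gamma)=-\int_0^\tau E_\gamma\dd U.
\end{equation}
\end{lemma}

\begin{proof}
The first statement parallels Lemma~1 in~\cite{ln}. We have $E_\gamma\ge0$, and $E_\gamma(u-)=E_\gamma(v-)=0$ for each face. Hence $\int_{[u,v)}\lambda\dd E_\gamma\le0$ for nondecreasing $\lambda$. A face with slope zero contains no events. Using $\log x\le x-1$ and summing over the other faces,
\[
L(\gamma,\lambda)-L(\gamma,\hat\lambda_\gamma)\le\sum\int_{[u,v)}\Big(\frac{\lambda}{\hat\lambda_\gamma}-1\Big)\dd E_\gamma\le0.
\]
Since $L$ is jointly concave in $(\gamma,\log\lambda)$ and geometric means preserve monotonicity, $L_n$ is concave. The smooth function $L(\cdot,\hat\lambda_\gamma)$ touches $L_n$ from below at $\gamma$. So $L_n$ is differentiable there, with gradient $\int U\dd E_\gamma$. Integration by parts gives~\eqref{score}.
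\end{proof}

\subsection{Nonincreasing baseline hazard}

Here $\hat\lambda_\gamma$ is the slope of the least concave majorant of $(W_\gamma(t),N(t))$, the faces have the form $(u,v]$, and the process~\eqref{def:E} is nonpositive. Lemma~\ref{lem:char}, including~\eqref{score}, follows by reflecting the time axis.

\section{The limit distribution}\label{sec:limit}

\subsection{Brownian motion with parabolic drift}

Let $\zeta(x)$ be the distance at $x$ between $\W(x)+x^2/2$ and its GCM, and let $\LL$ be the length of the face that covers the origin. The process $\zeta$ and the partition into faces are stationary. The first identity below appears in~\cite{g11}, where it is deduced from a formula of Meyer and Woodroofe~\cite{mw}. The reduction of Airy integrals by partial integration follows~\cite{g11,janson}.

\begin{lemma}\label{lem:airy}
Almost surely, the faces are locally finite and $\zeta>0$ inside each face. Moreover,
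\[
\E\zeta(0)=\kappa_2,\qquad \E\zeta(0)^2=\tfrac{10}{21}\kappa_4,\qquad
\E\LL=\tfrac87\kappa_4,\qquad \E\LL^2=4\kappa_2.
\]
In particular, $\E\zeta(0)^2=\frac52\cdot\frac16\E\LL$.
\end{lemma}

\begin{proof}
Let $z_1,z_2,\ldots$ be the zeros of the Airy function and let $w=\Ai'/\Ai$. Then $w'=z-w^2=-\sum_j(z-z_j)^{-2}$. For functions on the imaginary axis, put
\[
\av f=\int_{i\R}\frac{f(z)}{\Ai(z)^2}\dd z\Big/\int_{i\R}\frac{\mathrm dz}{\Ai(z)^2}.
\]
The weight decays faster than exponentially, so $\av{f'}=2\av{wf}$ when $f$ and $f'$ have polynomial growth. Taking $f=1,w,z^2,zw,w^3,zw^2,w^4$ gives
\begin{equation}\label{moments}
\begin{gathered}
\av w=0,\quad \av{w^2}=\tfrac13\av z,\quad \av{z^2w}=\av z,\quad \av{zw^2}=\tfrac13\av{z^2},\\
\av{w^4}=\tfrac15\av{z^2},\quad \av{zw^3}=\tfrac7{12}\av z,\quad \av{w^5}=\tfrac7{18}\av z.
\end{gathered}
\end{equation}

We use the following result of Groeneboom~\cite{g89}, which is Theorems~2.1 and~2.2 in~\cite{g11} after rescaling. The minimizer $\X(\alpha)$ of $\W(x)+x^2/2-\alpha x$ is a pure jump process with finite mean jump rate. The process $\X(\alpha)-\alpha$ is stationary and Markov, with density proportional to $g(x)g(-x)$, and it jumps from $x$ to $x+l$ at rate $\nu(l)g(x+l)/g(x)$. Here
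\[
\int\ee^{2^{-1/3}zx}g(x)\dd x=\frac1{\Ai(z)}\quad(z\in i\R),\qquad
\nu(l)=l\sum_j\ee^{2^{-1/3}z_jl}.
\]
By Parseval's formula and~\eqref{moments},
\begin{equation}\label{kappas}
\kappa_2=-2^{2/3}\av{w^2}=-\tfrac13\,2^{2/3}\av z,\qquad
\kappa_4=2^{4/3}\av{(2w^2-z)^2}=\tfrac7{15}\,2^{4/3}\av{z^2}.
\end{equation}
By Fourier inversion, faces of length $l$ occur with intensity
\begin{equation}\label{intensity}
\frac{(g*g)(l)}{(g*g)(0)}\,\nu(l)=\av{\ee^{-2^{-1/3}zl}}\,\nu(l)
\end{equation}
per unit of slope. The law of the faces is invariant under a simultaneous shift of position and slope, so this is also the intensity per unit of length.

Given the GCM of a Brownian motion on a bounded interval, the excursions above it are independent Brownian excursions~\cite{g83,pub}. On $[-R,R]$, adding the drift $x^2/2$ multiplies the law of a path $Y$ with GCM $G$ by a constant times
\[
\exp\int x\dd Y=\exp\Big\{\int x\dd G-\int(Y-G)\dd x\Big\}.
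\]
Almost surely, the face that covers the origin does not depend on $R$ for large $R$. Hence, given this face, $\zeta$ is on it a Brownian excursion $\epsilon$ reweighted by $\exp(-\int\epsilon)$. With stationarity, this proves the positivity of $\zeta$ inside the faces.

Let $\mathbf n$ be It\^o's measure of positive excursions, normalized so that the length $l$ has density $(2\pi l^3)^{-1/2}$. Mark a time in the excursion according to Lebesgue measure. By Bismut's description~\cite[Chapter XII]{ry}, the height at that time has measure $2\dd y$, and the two parts of the path are independent Brownian motions from $y$, killed at zero. The Feynman--Kac formula then gives, for $\operatorname{Re}z\ge0$,
\[
J_j(z):=\mathbf n\Big[\ee^{-2^{-1/3}zl-\int\epsilon}\int\epsilon^j\Big]=2^{(2-j)/3}R_j(z),\qquad
R_j(z)=\int_0^\infty y^j\frac{\Ai(z+y)^2}{\Ai(z)^2}\dd y.
\]
By the Airy equation, $R_0=w^2-z=-w'$ and $R_1=(2z^2-2zw^2-w)/3$. Comparing Laplace transforms, we see that $\nu(l)\dd l=l\,\mathbf n[\ee^{-\int\epsilon};\mathrm dl]$.

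The face that covers the origin is chosen from~\eqref{intensity} with a length bias, and the origin is uniform in it. Therefore
\[
\E\zeta(0)^j=-2^{1/3}\av{J_j'},\qquad \E\LL^j=(-2^{1/3})^{j+1}\av{J_0^{(j+1)}}.
\]
Fubini's theorem applies because each $J_j$ is the Laplace transform of a positive measure and is analytic at zero.

For $j\ge1$, we have $R_j'=-jR_{j-1}-2wR_j$, so that $2\av{R_j'}=-j\av{R_{j-1}}$. By~\eqref{moments},
\[
\E\zeta(0)=2^{-1/3}\av{R_0}=-\tfrac13\,2^{2/3}\av z,\qquad
\E\zeta(0)^2=2^{1/3}\av{R_1}=\tfrac29\,2^{4/3}\av{z^2}.
\]
Further, $w'''=-2w-2z^2+8zw^2-6w^4$. This gives $\av{w'''}=-\frac8{15}\av{z^2}$ and $\av{w''''}=2\av{ww'''}=-\frac23\av z$. Hence
\[
\E\LL=\tfrac8{15}\,2^{4/3}\av{z^2},\qquad \E\LL^2=-\tfrac43\,2^{2/3}\av z.
\]
Comparison with~\eqref{kappas} finishes the proof.
\end{proof}

\subsection{Expansion of the score}

The integrand in~\eqref{score} is not adapted. We will compare it with an adapted version, and compute the effect of the difference. Until Lemma~\ref{lem:score}, we take $\lambda_0$ increasing. We also suppose that $U$, $b$ and $\sigma$ are bounded by a constant. This is arranged by stopping $U$ when one of them first exceeds a large level, and by setting $U\equiv0$ if that happens at time zero. After stopping, $b$ and $\sigma$ are continuous except at one time, and $a$ lies between positive constants. Nondegeneracy of $\Sigma$ is not used in this subsection. The letter $C$ now denotes constants independent of $n$.

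We begin with two deterministic facts. Let $\Pi$ be a locally finite point measure on $\R$, and let $\bar\Pi$ be a function with increments $\Pi(u,v]-(v-u)$. For a bounded measurable function $r$ on an interval $J=[j_0,j_1]$, put $Q(u,v)=\int_u^v\ee^r$. The GCM of the diagram $(Q(j_0,s),\Pi[j_0,s))$ divides $J$ into faces. For $s$ in a face $[u,v)$, define the fitted intensity and the gap by
\[
\varphi(s)=\ee^{r(s)}\frac{\Pi[u,v)}{Q(u,v)},\qquad e(s)=\Pi[u,s]-\int_u^s\varphi\ \ge0.
\]

\begin{lemma}\label{lem:det}
\begin{enumerate}[(i)]
\item Let $M,H\ge1$ and $\bar s\in\R$. Suppose that $J$ has length at most $Mn$, that
\begin{equation}\label{drift}
y/M-1\le n^{1/3}\{r(s)-r(s+n^{2/3}y)\}\le My+1
\end{equation}
whenever $y\ge0$ and both points lie in $J$, and that
\begin{equation}\label{envelope}
|\bar\Pi(\bar s+n^{2/3}y)-\bar\Pi(\bar s)|\le n^{1/3}H(1+|y|),\qquad y\in\R.
\end{equation}
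Let $J_H=\{s\in J:|s-\bar s|\le MHn^{2/3}\}$. Then every face that meets $J_H$ has length at most $CHn^{2/3}$, and
\[
\sup_{J_H}e+\int_{J_H}|\varphi-1|\le CH^2n^{1/3},
\]
where $C$ depends only on $M$.
\item Let $r^\circ$ be a second function, on an interval $J^\circ$, with corresponding $Q^\circ,\varphi^\circ,e^\circ$, and put $p=r-r^\circ$. Suppose that the two faces $[u,v)$ and $[u^\circ,v^\circ)$ containing $s$ lie in $J\cap J^\circ$. Then
\begin{gather}
\varphi^\circ(s)\,\ee^{p(s)}\frac{Q^\circ(u^\circ,v)}{Q(u^\circ,v)}\le\varphi(s)\le\varphi^\circ(s)\,\ee^{p(s)}\frac{Q^\circ(u,v^\circ)}{Q(u,v^\circ)},\label{cmp1}\\
\int_{u^\circ}^s(\varphi^\circ-\varphi)\le e(s)-e^\circ(s)\le\int_u^s(\varphi^\circ-\varphi).\label{cmp2}
\end{gather}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take a face $[u,v)$ that meets $J_H$, with midpoint $m$ and length $l=n^{2/3}y$. The count of any subinterval differs from its length by at most $\delta=Cn^{1/3}H(H+y)$. Put $\eta=n^{-1/3}\{y/(2M)-1\}\le1/2$. The diagram lies above its chord on the face, so~\eqref{drift} gives
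\[
\Pi[u,m)\ge\frac{Q(u,m)}{Q(m,v)}\,\Pi[m,v)\ge(1+\eta)\Pi[m,v).
\]
If $\eta>0$, it follows that $\eta l/2\le3\delta$, that is, $y\{y/(2M)-1\}\le CH(H+y)$. In either case $y\le CH$.

On the face, $Q(u,s)/Q(u,v)$ differs from $(s-u)/l$ by at most $CHn^{-1/3}$. Hence $e(s)\le2\delta+ClHn^{-1/3}\le CH^2n^{1/3}$. Finally, fix $s_0\in J_H$ and put $\varphi_*=\ee^{r-r(s_0)}$, so that $|\varphi_*-1|\le CHn^{-1/3}$ on $J_H$. The slopes of the GCM increase, so $\varphi-\varphi_*$ changes sign at most once. The integral of $\varphi-1$ over a subinterval of $J_H$ is an increment of $\bar\Pi-e$, and is thus at most $CH^2n^{1/3}$ in absolute value. This bounds $\int|\varphi-\varphi_*|$, and hence $\int|\varphi-1|$.

(ii) The slope of a face is at most that of any chord starting at its left endpoint, and at least that of any chord ending at its right endpoint. Thus
\[
\frac{\Pi[u,v)}{Q(u,v)}\le\frac{\Pi[u,v^\circ)}{Q(u,v^\circ)},\qquad
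\frac{\Pi[u,v^\circ)}{Q^\circ(u,v^\circ)}\le\frac{\Pi[u^\circ,v^\circ)}{Q^\circ(u^\circ,v^\circ)},
\]
which gives the upper bound in~\eqref{cmp1}. The upper bound in~\eqref{cmp2} follows from $e(u-)=0\le e^\circ(u-)$. The lower bounds follow by symmetry.
\end{proof}

We now construct the data by a random time change. Take a unit rate Poisson process $\Pi$ on $\R$, the pairs $(C_i,Z_i)$, and a sequence of uniform variables, all independent of each other and of $\U$. Let an event occur whenever
\[
s_n(t)=n\int_0^ta_n,\qquad a_n(t)=\lambda_0(t)\ee^{\gamma_0'U(t)}\Phi_n(\beta_0,t),
\]
reaches a point of $\Pi$. The next uniform variable selects the failing subject from those at risk, with probabilities proportional to $\ee^{\beta_0'Z_i}$. This produces data with the required law given $\U$. From an independent copy of the auxiliary variables we construct a second sample with the same $U$, and mark its quantities with a star. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and all the auxiliary variables. Then $B$ is a $(\mathcal G_t)$-Brownian motion and $s_n$ is adapted.

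Fix $h\in\R^d$ and let $\gamma=\gamma_0+n^{-1/3}h$. Write $t(s)$ for the inverse of $s_n$, and put $\rho_n=\log\{\Phi_n(\hb,\cdot)/\Phi_n(\beta_0,\cdot)\}$. Then $E_\gamma(t)=e(s_n(t))$, where $e$ is the gap belonging to
\[
r(s)=-\theta(t(s))+n^{-1/3}h'U(t(s))+\rho_n(t(s)),\qquad s\in[0,s_n(\tau)].
\]
Divide $[0,\tau]$ into cells at the points $t_k=kn^{-1/3}$, and let $S_k=s_n(t_k)$. Extend $\theta$ linearly to a $C^1$ function on $\R$. Let $\varphi_k$ and $e_k$ belong to the frozen function
\[
r_k(s)=-\theta\Big(t_k+\frac{s-S_k}{n\,a(t_k)}\Big),\qquad |s-S_k|\le n.
\]
The function $e_k$ is $\mathcal G_{t_k}$-measurable. Hence the process $F_n$, defined on cell $k$ by $F_n(t)=n^{-1/3}e_k(s_n(t))$, is adapted. By~\eqref{score},
\begin{equation}\label{decomp}
-n^{-1/3}\nabla L_n(\gamma)=\int_0^\tau F_n\dd U+n^{-1/3}\sum_kY_k,\qquad
Y_k=\int_{\text{cell }k}(e-e_k)(s_n(t))\dd U(t).
\end{equation}

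Let $\bar s_k=n\int_0^{t_k}a$. Let $H_k$ be the smallest $H\ge1$ for which~\eqref{envelope} holds with $\bar s=\bar s_k$ and
\[
|U(t)-U(t_k)|\le n^{-1/6}H(1+n^{1/3}|t-t_k|),\qquad t\in[0,\tau].
\]
Since $\bar s_k$ is independent of $\Pi$, martingale maximal inequalities on dyadic ranges show that every moment of $H_k$ is bounded uniformly in $k$ and $n$. Let $\Omega_n$ be the event that, in both samples, $\max_kH_k\le n^{1/24}$ and, for all $t,t'\in[0,\tau]$,
\begin{gather*}
|\Phi_n(\beta_0,t)-\Phi(t)|\le n^{-2/5},\qquad |U(t)-U(t')|\le|t-t'|^{1/3}\log n,\\
|\rho_n(t)-\rho_n(t')|\le n^{-2/5}(|t-t'|+n^{-1/3}).
\end{gather*}
Then $P(\Omega_n)\to1$. Indeed, $\Phi_n$ and $\nabla_\beta\Phi_n$ are within $O_p(n^{-1/2})$ of their conditional means, uniformly in $t$ and in $\beta$ near $\beta_0$. These means are Lipschitz in $t$, and the bound on $\rho_n$ follows by integrating $\nabla_\beta\log\Phi_n$ from $\beta_0$ to $\hb$.

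We call cell $k$ interior if $n^{-1/4}\le t_k\le\tau-n^{-1/4}$.

\begin{lemma}\label{lem:dom}
On $\Omega_n$, for large $n$, we have $0\le F_n\le CH_k^2$ on cell $k$, and $|Y_k|\le Cn^{1/6}H_k^3$. For interior cells, $|Y_k|\le CH_k^5$.
\end{lemma}

\begin{proof}
On $\Omega_n$, both $r$ and $r_k$ satisfy~\eqref{drift} with a fixed $M$, and $|S_k-\bar s_k|\le Cn^{3/5}$. By partial integration, $|Y_k|$ is at most $Cn^{-1/6}H_k$ times the sum of the supremum norm and the total variation of $e-e_k$ on the cell. As $(e-e_k)'=\varphi_k-\varphi$, the first two bounds follow from Lemma~\ref{lem:det}(i).

For an interior cell, apply Lemma~\ref{lem:det}(i) twice. The faces of either diagram that meet the cell, and the faces that meet those, lie within $CH_kn^{2/3}=o(n^{3/4})$ of $S_k$. They are therefore inside both domains. On this range, $|a_n(t(s))-a(t_k)|\le Cn^{-1/6}H_k^2$, and
\begin{equation}\label{timechange}
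t(s)-t_k-\frac{s-S_k}{n\,a(t_k)}=\frac1n\int_{S_k}^s\Big\{\frac1{a_n(t(x))}-\frac1{a(t_k)}\Big\}\dd x.
\end{equation}
So $p=r-r_k$ oscillates there by at most $Cn^{-1/2}H_k^3$. By~\eqref{cmp1}, $|\varphi-\varphi_k|\le Cn^{-1/2}H_k^3\varphi_k$ on the faces that meet the cell. The integral of $\varphi_k$ over these faces is at most $CH_kn^{2/3}$. By~\eqref{cmp2}, the supremum norm and the variation of $e-e_k$ on the cell are at most $Cn^{1/6}H_k^4$.
\end{proof}

Recall that $\U$-stable convergence means convergence in distribution jointly with every $\U$-measurable variable.

\begin{lemma}\label{lem:local}
For almost every $t\in(0,\tau)$ and $k=\lfloor n^{1/3}t\rfloor$, the averages of $F_n$, $F_n^2$ and $F_nF_n^*$ over cell $k$, and the variable $Y_k$, converge $\U$-stably. With $c=c(t)$, the conditional means of the four limits given $\U$ are
\[
\kappa_2c,\qquad \tfrac{10}{21}\kappa_4c^2,\qquad \kappa_2^2c^2,\qquad
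\Sigma(t)\big\{\tfrac4{21}\kappa_4c^2h+\tfrac16\kappa_2c\,\gamma_0\big\}.
\]
For almost every pair $t\neq t'$, the convergence is joint, and the limits at $t$ and $t'$ are independent given $\U$.
\end{lemma}

\begin{proof}
Write $a=a(t)$ and $q=\theta'(t)/a=c^{-3}$. In the local coordinate $s=S_k+n^{2/3}y$, the cell tends to $[0,a]$. Put
\[
\W_n(y)=n^{-1/3}\{\bar\Pi(s)-\bar\Pi(S_k)\},\qquad \B_n(y)=n^{1/6}\{U(t(s))-U(t_k)\}.
\]
Replacing $S_k$ by $\bar s_k$ shifts $y$ by $o_p(1)$, and $\Pi$ is independent of $\U$. The process $\B_n$ differs by $o_p(1)$ from $\sigma(t)$ times rescaled increments of $B$, and these increments are asymptotically independent of $\U$. Hence $(\W_n,\W_n^*,\B_n)$ converges stably, uniformly on compact sets, to $(\W,\W^*,\B)$. Given $\U$, these are independent two-sided Brownian motions, and $\B$ has covariance $\Sigma(t)/a$ per unit of $y$. Distinct times use disjoint increments, so their limits are conditionally independent.

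By Skorokhod's representation, we may argue along paths on which this convergence holds, $H_k$ stays bounded, and $\Omega_n$ occurs. For both $r$ and $r_k$,
\[
n^{-2/3}\int_{S_k}^s\ee^{r-r(S_k)}=y-n^{-1/3}\{qy^2/2+o(1)\}.
\]
So after an affine change of coordinates, which divides gaps by $n^{1/3}$, both diagrams converge locally uniformly to the graph of $\W(y)+qy^2/2$.

Let $y$ lie inside a face $(u,v)$ of the limit. By Lemma~\ref{lem:det}(i), the faces containing $y$ in the two diagrams stay bounded, and hence so do their rescaled slopes. Any limit of their supporting lines supports the limit graph and touches it on both sides of $y$. By Lemma~\ref{lem:airy}, it touches exactly at $u$ and $v$. Thus both faces converge to $(u,v)$. Moreover $\varphi_k\to1$, and $n^{-1/3}e_k$ converges to the gap of the limit, boundedly on compact sets. By Brownian scaling, this gap is distributed as $c\,\zeta(y/c^2)$. Lemma~\ref{lem:airy} now gives the first three means.

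Next, $a_n(t(s))/a(t_k)=1+n^{-1/6}\{\gamma_0'\B(y)+o(1)\}$. By~\eqref{timechange} and the continuity of $\theta'$, the difference $p=r-r_k$ satisfies, locally uniformly,
\[
n^{1/2}\{p(s)-p(S_k)\}\to\Psi(y):=h'\B(y)+q\int_0^y\gamma_0'\B(x)\dd x.
\]
Let $\bar\Psi$ be the average of $\Psi$ over the face $(u,v)$ containing $y$. Both bounds in~\eqref{cmp1} give $n^{1/2}(\varphi-\varphi_k)\to\Psi-\bar\Psi$, for almost every $y$ and boundedly on compact sets. Then~\eqref{cmp2} gives
\[
n^{-1/6}(e-e_k)\to D(y):=-\int_u^y(\Psi-\bar\Psi).
\]
Partial integration shows that $Y_k\to\int_0^aD\dd\B$, a Riemann--Stieltjes integral.

Given $\U$ and $\W$, the function $D$ is linear in $\B$ and Lipschitz, with a square integrable Lipschitz constant. So the Riemann sums converge in mean. For $y\ge0$, the covariance of $\B(x)$ and $\B(y+\delta)-\B(y)$ is $\min\{\delta,(x-y)_+\}\Sigma(t)/a$. It follows that
\[
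\E\Big[\int_0^aD\dd\B\Bigm|\U,\W\Big]
=\frac{\Sigma(t)}a\int_0^a\frac{y-u}{v-u}\Big\{(v-y)h+\frac{(v-y)^2}2\,q\gamma_0\Big\}\dd y.
\]
By stationarity, $v-u$ is distributed as $c^2\LL$, and the relative position of $y$ in its face is uniform and independent of the length. The mean given $\U$ is therefore
\[
\Sigma(t)\Big\{\frac{c^2\E\LL}6\,h+\frac{qc^4\E\LL^2}{24}\,\gamma_0\Big\},
\]
which has the stated form by Lemma~\ref{lem:airy}.
\end{proof}

We now return to the general assumptions of Section~\ref{sec:def}.

\begin{lemma}\label{lem:score}
Assume (A1)--(A3) and let $G_n=n^{-1/3}\nabla L_n(\gamma_0)$. Then $G_n\claw N(-\kappa_2\Gamma,\varrho I)$ and, for every $h\in\R^d$,
\[
n^{-1/3}\nabla L_n(\gamma_0+n^{-1/3}h)=G_n-Ih+o_p(1).
\]
\end{lemma}

\begin{proof}
The stopped process agrees with $U$ on an event in $\U$ of probability as close to one as we wish. So we may keep the boundedness assumption. First let $\lambda_0$ be increasing.

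Let $A_n(t)$ be one of the four quantities in Lemma~\ref{lem:local}, taken coordinatewise, and let $m(t)$ be the conditional mean of its limit. Set $A_n$ equal to zero off $\Omega_n$ and, in the case of $Y_k$, on cells that are not interior. By Lemma~\ref{lem:dom}, the fourth moments of $A_n(t)$ are uniformly bounded. By Lemma~\ref{lem:local},
\[
\E\{A_n(t)-m(t)\}\{A_n(t')-m(t')\}\to0
\]
for almost every $(t,t')$. Dominated convergence shows that $\int_0^t(A_n-m)\to0$ in $L^2$, for every $t$. The $O(n^{1/12})$ cells that are not interior contribute $O_p(n^{1/4})$ to $\sum_kY_k$, again by Lemma~\ref{lem:dom}. Hence~\eqref{decomp} becomes
\begin{equation}\label{expansion}
-n^{-1/3}\nabla L_n(\gamma_0+n^{-1/3}h)=\int_0^\tau f_n\dd U+\kappa_2\Gamma+Ih+o_p(1),
\end{equation}
where $f_n=F_n-\kappa_2c$ does not depend on $h$. This proves the second claim.

We have also shown that the positive measures with densities $F_n$, $F_n^2$ and $F_nF_n^*$ converge weakly, in probability. As $b$, $\sigma$ and $c$ are bounded and piecewise continuous, we obtain, in probability and for every $t$,
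\begin{gather*}
\int_0^tf_nb\to0,\qquad\int_0^tf_n\sigma\to0,\qquad\int_0^tf_nf_n^*\,\Sigma\to0,\\
\int_0^tf_n^2\,\Sigma\to\big(\tfrac{10}{21}\kappa_4-\kappa_2^2\big)\int_0^tc^2\,\Sigma.
\end{gather*}
For $t=\tau$, the last limit is $\varrho I$.

We use the following case of Theorem~IX.7.3 in~\cite{js}. Suppose that stochastic integrals $M_n$ with respect to $B$ satisfy $[M_n]_t\to K_t$ and $[M_n,B]_t\to0$ in probability for all $t$, with $K$ absolutely continuous. Then $M_n(\tau)$ converges stably to a conditionally centered normal vector with covariance $K_\tau$. Apply this in the filtration $(\mathcal G_t)$ to the integrals of $f_n\sigma$ and $f_n^*\sigma$ together. It shows that $\Xi_n=\int_0^\tau f_n\dd U$ and $\Xi_n^*$ converge stably to two conditionally independent $N(0,\varrho I)$ vectors.

Given $\U$, the vectors $\Xi_n$ and $\Xi_n^*$ are independent copies. For $x\in\R^d$ and $\phi=\exp(-\varrho x'Ix/2)$, we get
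\[
\E\big|\E[\ee^{ix'\Xi_n}\mid\U]-\phi\big|^2
=\E\ee^{ix'(\Xi_n-\Xi_n^*)}-2\operatorname{Re}\E[\phi\,\ee^{ix'\Xi_n}]+\E\phi^2\to0.
\]
Thus $\Xi_n\claw N(0,\varrho I)$, and the first claim follows from~\eqref{expansion} with $h=0$.

For decreasing $\lambda_0$, use the same construction with concave majorants. Lemma~\ref{lem:det} is deterministic and applies after the reflection $s\mapsto-s$. The process $F_n$ is still adapted, and is now nonpositive. The limit gap is again distributed as $c\,\zeta(y/c^2)$, with $c<0$, and $q=c^{-3}$ as before. So the formulas in Lemma~\ref{lem:local} and above are unchanged.
\end{proof}

\subsection{The estimator and the likelihood ratio statistic}

\begin{theorem}\label{th:main}
Assume (A1)--(A3), and let $\Gamma$, $I$ and $\varrho$ be as in~\eqref{def:V} and~\eqref{def:I}. Then $\hat\gamma_n$ exists with probability tending to one, and
\[
n^{1/3}(\hat\gamma_n-\gamma_0)\claw N\big(-\kappa_2I^{-1}\Gamma,\ \varrho I^{-1}\big).
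\]
Moreover, with a standard normal vector $\mathcal N$ independent of $\U$,
\[
2\log\xi_n(\gamma_0)\claw\big|\varrho^{1/2}\mathcal N-\kappa_2I^{-1/2}\Gamma\big|^2.
\]
\end{theorem}

\begin{proof}
Let $\psi_n(h)=L_n(\gamma_0+n^{-1/3}h)-L_n(\gamma_0)$. By concavity, $x\mapsto h'\nabla\psi_n(xh)$ is monotone. So the expansion in Lemma~\ref{lem:score} can be integrated over $x\in[0,1]$, which gives
\begin{equation}\label{quadratic}
\psi_n(h)=h'G_n-\tfrac12h'Ih+o_p(1).
\end{equation}
The functions $\psi_n(h)-h'G_n$ are concave, so their pointwise convergence in probability is uniform on compact sets, by the subsequence argument in~\cite[Appendix II]{ag}.

The sequence $G_n$ is tight and $I$ is positive definite. Hence, with probability tending to one, $\psi_n$ is smaller on any fixed small sphere around $I^{-1}G_n$ than at its center. By concavity, the maximum is attained and all maximizers lie inside that sphere. Therefore
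\[
n^{1/3}(\hat\gamma_n-\gamma_0)=I^{-1}G_n+o_p(1),\qquad 2\log\xi_n(\gamma_0)=G_n'I^{-1}G_n+o_p(1).
\]
Both limits follow from Lemma~\ref{lem:score}.
\end{proof}

\begin{theorem}\label{th:wilks}
Assume (A1)--(A3), with $b=0$ and with $\sigma$ either nonrandom or independent of $B$. If $\gamma_0=0$, then
\[
2\log\xi_n(0)\law\tfrac52\,\chi^2_d.
\]
\end{theorem}

\begin{proof}
For $\gamma_0=0$, the functions $\Phi$, $a$ and $c$ are nonrandom. Given $\sigma$, the vector $\Gamma=\int c\,\sigma\dd B$ is therefore $N(0,V)$. By~\eqref{def:I}, the vector $\varrho^{1/2}\mathcal N-\kappa_2I^{-1/2}\Gamma$ has independent centered normal coordinates with variance $\varrho+21\kappa_2^2/(4\kappa_4)=5/2$.
\end{proof}

\begin{remark}
Let $d=1$ and $\gamma_0=0$, and let $U$ be a stationary Ornstein--Uhlenbeck process. Then $\Gamma$ is centered normal, and its variance is at most $V$ because the spectral density of $\mathrm dU$ is bounded by that of $\sigma\dd B$. The limit in Theorem~\ref{th:main} is then $\chi^2_1$ times a factor between $\varrho$ and $5/2$, so the test based on~\eqref{wilks} is conservative.
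\end{remark}

\section{Confidence regions}\label{sec:ci}

For a general drift, or for $\gamma_0\neq0$, the limit in Theorem~\ref{th:main} depends on $\Gamma$, and so on $\lambda_0'$. However, all subsamples share the path of $U$. Their estimators thus have the same bias, up to a factor determined by the sample size. As in the jackknife~\cite{quenouille}, two different sample sizes suffice to remove it.

Split the subjects, without looking at the data, into two strata of sizes $n_1$ and $n_2$. Suppose that $n_j/n\to\pi_j>0$ with $\pi_1\ne\pi_2$. Let $L^{(j)}$ be the profile loglikelihood of Section~\ref{sec:lik}, computed from stratum $j$ alone. We add a parameter $\eta$ for the bias and define
\[
2\log\tilde\xi_n(\gamma)=2\sum_{j=1}^2\sup L^{(j)}-2\sup_{\eta\in\R^d}\sum_{j=1}^2L^{(j)}\big(\gamma+n_j^{-1/3}\eta\big).
\]
With $\chi^2_{d,1-\alpha}$ the $(1-\alpha)$-quantile of $\chi^2_d$, let
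\[
\mathcal C_{n,\alpha}=\big\{\gamma:2\log\tilde\xi_n(\gamma)\le\varrho\,\chi^2_{d,1-\alpha}\big\}.
\]

\begin{theorem}\label{th:ci}
Assume (A1)--(A3). For every $\gamma_0\in\R^d$,
\[
2\log\tilde\xi_n(\gamma_0)\claw\varrho\,\chi^2_d,
\]
with a limit independent of $\U$. Consequently, $P(\gamma_0\in\mathcal C_{n,\alpha}\mid\U)\to1-\alpha$ in probability. The region $\mathcal C_{n,\alpha}$ is convex, and its diameter is $O_p(n^{-1/3})$.
\end{theorem}

\begin{proof}
Expansion~\eqref{quadratic} holds in both strata, with the same matrix $I$ and with vectors $G^{(1)},G^{(2)}$ that are independent given $\U$. At $\gamma=\gamma_0+n^{-1/3}h$, the local parameter of stratum $j$ is $(n_j/n)^{1/3}h+\eta$. Maximizing over $\eta$, with the concavity argument of Theorem~\ref{th:main}, gives
\[
2\log\tilde\xi_n(\gamma_0+n^{-1/3}h)
=\tfrac12\big|I^{-1/2}(G^{(1)}-G^{(2)})-(\pi_1^{1/3}-\pi_2^{1/3})I^{1/2}h\big|^2+o_p(1).
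\]
By Lemma~\ref{lem:score}, $G^{(1)}-G^{(2)}\claw N(0,2\varrho I)$. Taking $h=0$ proves the first two claims. The statistic is convex in $\gamma$, since partial maximization preserves concavity. So the region is convex and the expansion is uniform on compact sets. Because $\pi_1\neq\pi_2$, the quadratic tends to infinity with $|h|$, which gives the bound on the diameter.
\end{proof}

The order $n^{-1/3}$ cannot be improved. For $\eta>0$, let $\Lambda_\eta$ be the set of functions $\lambda_0\ee^g$ with $g\in C^1[0,\tau]$ and $\|g\|_\infty+\|g'\|_\infty\le\eta$. For small $\eta$, all of them satisfy (A2), with the same direction of monotonicity.

\begin{theorem}\label{th:lower}
Assume (A1)--(A3), and let $\eta>0$. Then
\[
\liminf_{\varepsilon\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\tilde\gamma_n}\ \sup_{\lambda\in\Lambda_\eta,\ |\gamma-\gamma_0|\le n^{-1/3}}
P_{\gamma,\lambda}\big(|\tilde\gamma_n-\gamma|\ge\varepsilon n^{-1/3}\big)\ge\tfrac12,
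\]
where the infimum is over all estimators.
\end{theorem}

\begin{proof}
Divide $[0,\tau]$ into $m=\lceil n^{1/3}\rceil$ intervals of length $l=\tau/m$. Let $\omega_k$ be the oscillation of $U$ on the $k$th interval, so that $\sum_k\omega_k^2=O_p(1)$. Take a nondecreasing $C^1$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $x\in\R^{m+1}$, put
\[
g_x(t)=x_0+l\sum_{k=1}^mx_k\,\psi(t/l-k+1).
\]
Let the $x_k$ be independent of each other and of $\U$, with a common density whose square root is Lipschitz. Choose its support so small that $\lambda_0\ee^{g_x}\in\Lambda_\eta$.

Fix $\delta\in\R^d$ with $|\delta|=2\varepsilon n^{-1/3}$. Let $P_0$ and $P_1$ be the laws of the data under $\gamma_0$ and $\gamma_0+\delta$, with baseline hazard $\lambda_0\ee^{g_x}$, averaged over $x$. The law of $U$ is the same under both, so we compare them given $U$. Define
\[
y_0=\delta'U(0),\qquad y_k=\delta'\{U(kl)-U((k-1)l)\}/l.
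\]
Then $|\delta'U-g_y|\le|\delta|\omega_k$ on the $k$th interval. Let $P_2$ be obtained from $P_0$ by replacing $x$ with $x+y$.

Given $U$, the squared Hellinger distance between $P_0$ and $P_2$ is at most that between the laws of $x$ and $x+y$. It is thus bounded by
\[
C|y|^2\le C|\delta|^2\Big\{|U(0)|^2+l^{-2}\sum_k\omega_k^2\Big\}=\varepsilon^2O_p(1).
\]
Given $U$ and $x$, the log hazards under $P_1$ and $P_2$ differ by $\delta'U-g_y$. The Kullback--Leibler divergence for the $n$ subjects is therefore at most
\[
C_U\,n\int_0^\tau(\delta'U-g_y)^2\dd t\le C_U\,n|\delta|^2l\sum_k\omega_k^2=\varepsilon^2O_p(1),
\]
where $C_U$ depends on $\sup|U|$ but not on $n$, $x$ or $\varepsilon\le1$. Hence the upper limit of the total variation distance between $P_0$ and $P_1$ tends to zero with $\varepsilon$. For any estimator, the probabilities of an error of at least $|\delta|/2$ under $P_0$ and $P_1$ add up to at least one minus this distance.
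\end{proof}

\begin{remark}
The limit theorems are for a fixed baseline hazard and a continuously observed covariate. They do not cover baseline hazards with flat parts. Theorem~\ref{th:lower} concerns the rate only, and we do not claim that the constants in Theorems~\ref{th:main} and~\ref{th:ci} are optimal.
\end{remark}

\begin{thebibliography}{99}
\bibitem{ag} Andersen, P. K., and Gill, R. D. Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist. 10} (1982), 1100--1120.
\bibitem{bw} Banerjee, M., and Wellner, J. A. Likelihood ratio tests for monotone functions. \emph{Ann. Statist. 29} (2001), 1699--1731.
\bibitem{cox} Cox, D. R. Regression models and life-tables. \emph{J. Roy. Statist. Soc. Ser. B 34} (1972), 187--220.
\bibitem{ds} Datta, A., and Stein, M. L. Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. Preprint, 2025.
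\bibitem{dmh} Dominici, F., McDermott, A., and Hastie, T. J. Improved semiparametric time series models of air pollution and mortality. \emph{J. Amer. Statist. Assoc. 99} (2004), 938--948.
\bibitem{dm} Durot, C., and Musta, E. On the $L_p$ error of the Grenander-type estimator in the Cox model. arXiv:1907.06933.
\bibitem{g83} Groeneboom, P. The concave majorant of Brownian motion. \emph{Ann. Probab. 11} (1983), 1016--1027.
\bibitem{g89} Groeneboom, P. Brownian motion with a parabolic drift and Airy functions. \emph{Probab. Theory Related Fields 81} (1989), 79--109.
\bibitem{g11} Groeneboom, P. Vertices of the least concave majorant of Brownian motion with parabolic drift. \emph{Electron. J. Probab. 16} (2011). arXiv:1011.0028.
\bibitem{gw} Groeneboom, P., and Wellner, J. A. Computing Chernoff's distribution. \emph{J. Comput. Graph. Statist. 10} (2001), 388--400.
\bibitem{huang} Huang, J. A note on estimating a partly linear model under monotonicity constraints. \emph{J. Statist. Plann. Inference 107} (2002), 343--351.
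\bibitem{js} Jacod, J., and Shiryaev, A. N. \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.
\bibitem{janson} Janson, S. Moments of the location of the maximum of Brownian motion with parabolic drift. \emph{Electron. Commun. Probab. 18} (2013).
\bibitem{ln} Lopuha\"a, H. P., and Nane, G. F. Shape constrained non-parametric estimators of the baseline distribution in Cox proportional hazards model. \emph{Scand. J. Stat. 40} (2013), 619--646.
\bibitem{mw} Meyer, M., and Woodroofe, M. On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist. 28} (2000), 1083--1104.
\bibitem{mvdv} Murphy, S. A., and van der Vaart, A. W. On profile likelihood. \emph{J. Amer. Statist. Assoc. 95} (2000), 449--465.
\bibitem{nane} Nane, G. F. A likelihood ratio test for monotone baseline hazard functions in the Cox model. arXiv:1304.1295.
\bibitem{paciorek} Paciorek, C. J. The importance of scale for spatial-confounding bias and precision of spatial regression estimators. \emph{Statist. Sci. 25} (2010), 107--125.
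\bibitem{pub} Pitman, J., and Uribe Bravo, G. The convex minorant of a L\'evy process. \emph{Ann. Probab. 40} (2012), 1636--1674.
\bibitem{quenouille} Quenouille, M. H. Notes on bias in estimation. \emph{Biometrika 43} (1956), 353--360.
\bibitem{ry} Revuz, D., and Yor, M. \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.
\bibitem{scc} Sur, P., Chen, Y., and Cand\`es, E. J. The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. \emph{Probab. Theory Related Fields 175} (2019), 487--558.
\end{thebibliography}

\end{document}
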